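# ON EMPIRICAL BAYES SEQUENTIAL TESTS IN A DISCRETE EXPONENTIAL FAMILY: WHEN IS THE RATE OF CONVERGENCE EXPONENTIAL?

Claude

*Autonomous unpublished manuscript*

**Keywords and phrases:** Asymptotically optimal, Bayes stopping rule, empirical Bayes, minimum distance, rate of convergence, sequential test.

## Abstract

We consider the two-action problem in a discrete exponential family when up to $N$ observations may be taken one at a time, with $N=\infty$ allowed. An empirical Bayes test is built from $n$ past observations and compared with the exact Bayes sequential test. It is asymptotically optimal for every prior with integrable loss. Its regret Bayes risk is $O(\exp(-\gamma n))$ under three conditions on the prior. These conditions are also necessary, for every test that is asymptotically optimal for all priors. The necessity result excludes one trivial prior and one critical value of the sampling cost, and for one of the losses it assumes log-concavity. For $N=2$ the results extend and correct a theorem of Liang (1998).

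## 1. Introduction

In the empirical Bayes approach of Robbins (1956, 1964), data from $n$ earlier occurrences of a decision problem are used to imitate the Bayes rule of an unknown prior $G$. For one-stage tests in a discrete exponential family, Johns and Van Ryzin (1971) obtained polynomial rates for the regret, and Liang (1988) obtained an exponential rate. Sequential components are harder, since the Bayes stopping rule has no closed form. Karunamuni (1988, 1990) therefore measured the regret against look-ahead procedures. Gilliland and Karunamuni (1988) treated a finite parameter space, and Li, Chen, Chen, Liu and Ying (2017) proved convergence to the minimum Bayes risk for two simple hypotheses. Adusumilli, Gu and Tao (2026) studied the different problem of empirical Bayes estimation after adaptive sampling. The work closest to ours is Liang (1998), whose Theorem 4.1 states an exponential rate relative to the exact Bayes test when there are two stages and the linear loss has one particular weight. We know of no rate relative to the exact Bayes test in this model beyond two stages.

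In this article we allow any number of stages, including fully sequential sampling, and a class of losses containing both the ordinary linear loss and Liang's weighted loss. We also determine the priors at which an exponential rate is possible. For example, under the ordinary linear loss, the untruncated Bayes test is learned at an exponential rate whenever the boundary point $\theta_0$ lies in the support of $G$ and $G$ has mass above it. If $\theta_0$ lies in a gap of the support, there is a critical sampling cost above which the rate is exponential and below which it cannot be. Under Liang's loss on an unbounded parameter space, a further tail condition is needed. In particular, his theorem does not hold as stated for the Poisson family.

Several of our tools are classical. Minimum distance estimation of the prior goes back to Robbins (1964) and Deely and Kruse (1968), and our moment estimators are truncated versions of those of Liang (1998). Sobel (1953) and Ray (1965) gave conditions for a Bayes test to have a bounded sample size. Berk, Brown and Cohen (1981) proved exponential boundedness of Bayes stopping times; we need a version that is uniform in the prior. The lower bounds use the change of measure argument of Bahadur (1960). A distinction between exponential and nearly exponential rates also occurs in classification; see Hanneke and Moran (2026).

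Section 2 describes the component problem and its Bayes tests. The empirical Bayes test is constructed in Section 3. Section 4 contains the main results, Theorems 4.1 and 4.2, and the lemmas they use are proved in Section 5. Section 6 gives three examples.

## 2. Sequential Tests

### 2.1. The Component Problem

Given $\theta$, let $Z_1,Z_2,\ldots$ be independent with probability function

$$f(z|\theta)=a(z)\beta(\theta)\theta^z,\qquad z=0,1,\ldots;\quad 0<\theta<Q\le\infty, \tag{2.1}$$

where $a(z)>0$. Put $a(z)=0$ for $z<0$. The function $\beta$ is continuous and strictly decreasing on $[0,Q)$, and

$$\beta(\theta)\theta^z\le 1/a(z). \tag{2.2}$$

The mean $\mu(\theta)$ of (2.1) is strictly increasing. The function $g_y(\theta)=\beta(\theta)\theta^y$ has logarithmic derivative $(y-\mu(\theta))/\theta$.

We test $H_0:\theta\ge\theta_0$ against $H_1:\theta<\theta_0$, where $0<\theta_0<Q$. At least one and at most $N$ observations are taken, where the horizon $N$ belongs to $\{1,2,\ldots,\infty\}$. After each observation a test chooses, possibly at random, action 0 (stop and accept $H_0$), action 1 (stop and accept $H_1$) or action 2 (continue). Accepting $H_i$ after $\tau$ observations costs $\ell_i(\theta)+c\tau$, where $c>0$ and

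$$\ell_0(\theta)=w(\theta)(\theta_0-\theta)^+,\qquad \ell_1(\theta)=w(\theta)(\theta-\theta_0)^+ .$$

The weight $w$ is positive and continuous on $[0,Q)$, and is of one of two kinds.

- **Light case:** $w(\theta)\beta(\theta)\theta^z$ is bounded for each $z$. This covers $w=1$ in every family, and $w=1/\beta$ when $Q<\infty$.
- **Heavy case:** $w=1/\beta$ and $Q=\infty$.

Liang's problem is $N=2$, $w=1/\beta$. Throughout, $C$ and $\gamma$ denote positive constants whose values may change. In both cases

$$B:=\sup\ell_0<\infty,\qquad \ell_1(\theta)\le C\theta/\beta(\theta). \tag{2.3}$$

Let $\mathcal G$ be the class of priors $G$ on $(0,Q)$ with $\int\ell_1\,dG<\infty$. For $w=1/\beta$ this is Liang's condition $\int\theta/\beta(\theta)\,dG<\infty$. Let $f_G$ and $F_G$ be the marginal probability function and distribution function of $X=Z_1$. Summing (2.1) gives

$$h_G(z):=\int\theta^z\,dG=E[a(X-z)/a(X)]. \tag{2.4}$$

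In the heavy case these moments are finite, by (2.2).

We assume throughout that at least one of the following holds.

**(I1)** Distinct distributions on $[0,Q)$ have distinct marginals.

**(I2)** $N\le2$ and $w=1/\beta$.

Thus nothing is added in Liang's setting. The moments of $\beta\,dG$ are $f_G(z)/a(z)\le1/a(z)$. Hence (I1) holds when $Q<\infty$. By Carleman's criterion it also holds when $\sum_{z\ge1} a(z)^{1/(2z)}=\infty$, as in the Poisson family.

### 2.2. Bayes Sequential Tests

The posterior after $t$ observations depends only on the *state* $(t,s)$, where $s$ is the value of $S_t=Z_1+\cdots+Z_t$. Define

$$k(t,s)=\int\beta^t\theta^s\,dG,\qquad W_i(t,s)=\int\ell_i\beta^t\theta^s\,dG\quad(i=0,1).$$

Let $V(t,s)/k(t,s)$ be the least posterior expected further loss at $(t,s)$; it is at most $B$. The optimality equation (Arrow, Blackwell and Girshick, 1949; Berger, 1985, Section 7.4) is

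$$V=\min(W_0,W_1,W_2),\qquad W_2(t,s)=c\,k(t,s)+\sum_z a(z)V(t+1,s+z), \tag{2.5}$$

with $W_2(N,s)=\infty$ if $N<\infty$. Let $A(t,s)$ be the set of minimizing actions, which we call *optimal*. When needed, the prior is shown as a subscript and the horizon as a superscript. The same definitions apply to distributions on $[0,Q)$.

Let $R(G,\delta)$ be the Bayes risk of a test $\delta$, and let $\Delta(G,\delta)=R(G,\delta)-\inf_{\delta'}R(G,\delta')$. If $\delta$ has finite risk and takes action $i_t$ at stage $t$, telescoping (2.5) gives

$$\Delta(G,\delta)=E\sum_{t\le\tau}\frac{W_{i_t}(t,S_t)-V(t,S_t)}{k(t,S_t)}. \tag{2.6}$$

A test using only optimal actions has $cE(\tau-1)\le B$. Also, every finite sequence of observations has positive probability. Hence Bayes tests exist, and a test is Bayes exactly when it uses only optimal actions at the histories it can reach.

For horizons $t<M\le M'\le\infty$ we have the familiar truncation bound

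$$0\le V^M(t,s)-V^{M'}(t,s)\le\frac{B^2k(t,s)}{c(M-t)}. \tag{2.7}$$

Indeed, the optimal continuation for horizon $M'$ takes on average at most $B/c$ further observations. It therefore passes stage $M$ with probability at most $B/(c(M-t))$, and accepting $H_0$ at stage $M$ instead costs at most $B$.

Fix $0<\theta_1<\theta_0<\theta_2<Q$ with $\ell_0+\ell_1\le c/2$ on $[\theta_1,\theta_2]$. By (2.5),

$$2\in A(t,s)\quad\Longrightarrow\quad \min\{W_0(t,s),W_1(t,s)\}\ge c\,k(t,s). \tag{2.8}$$

### 2.3. Bounded Bayes Tests

Let $N=\infty$. Call a test *bounded* if $\tau$ is bounded by a constant, and define the *critical cost*

$$c_0(G)=\inf\{c>0:\text{ some Bayes test for }G\text{ with cost }c\text{ is bounded}\}.$$

By (2.8), $c_0(G)\le B$.

**Proposition 2.1.** Let $G\in\mathcal G$.

(a) If $c<c_0(G)$, no Bayes test is bounded. If $c>c_0(G)$, there is a $T$ such that every test using only optimal actions at stages $1,\ldots,T$ stops by stage $T$.

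(b) $c_0(G)>0$ if and only if $G$ has mass on both sides of $\theta_0$ and $\theta_0\notin\operatorname{supp}G$.

**Proof:** (a) The first statement is the definition. For the second, take $c'<c$ at which some Bayes test stops by stage $T$. The function $W_2$ is strictly increasing in the cost, while $W_0$ and $W_1$ do not depend on it. So wherever action 2 is optimal at cost $c$, it is the only optimal action at cost $c'$. Hence there is no sample path along which action 2 is optimal at cost $c$ at all of the stages $1,\ldots,T$.

(b) If $G$ has no mass on one side of $\theta_0$, then $W_0=0$ or $W_1=0$, and Bayes tests stop at once. For the other cases put $y_0=\mu(\theta_0)$ and $g=g_{y_0}$. This function increases strictly up to $\theta_0$ and decreases strictly thereafter.

Suppose that $\theta_0\in\operatorname{supp}G$. Choose an open interval $I$ with $\theta_0\in I\subset(\theta_1,\theta_2)$ and

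$$q:=\max\{g(\theta_1),g(\theta_2)\}/\inf_I g<1 .$$

For $\vartheta\in I$, the inequality $\beta(\theta)^t\theta^s\le q^t\beta(\vartheta)^t\vartheta^s$ holds if $s\ge ty_0$ and $\theta\le\theta_1$. It also holds if $s\le ty_0$ and $\theta\ge\theta_2$. Therefore, for every $s$,

$$\frac{\min\{W_0(t,s),W_1(t,s)\}}{k(t,s)}\le\frac c2+\frac{q^t}{G(I)}\int(\ell_0+\ell_1)\,dG .$$

By (2.8), all Bayes tests are bounded. Since $c$ was arbitrary, $c_0(G)=0$.

Now suppose that $\theta_0$ lies in a gap of the support, with endpoints $\theta_-<\theta_0<\theta_+$. Let $\int_\pm$ and $k_\pm$ denote the contributions of the two sides of the gap. Let $t\to\infty$ and $s/t\to y\in(\mu(\theta_-),\mu(\theta_+))$. Then

$$k_\pm(t,s)^{1/t}\to g_y(\theta_\pm),\qquad \frac{\int_\pm\psi\,\beta^t\theta^s\,dG}{k_\pm(t,s)}\to\psi(\theta_\pm) \tag{2.9}$$

for every continuous $\psi$ that is integrable on the side in question. To see this, note that on each side $g_{s/t}$ decreases strictly away from $\theta_\pm$. So for large $t$ its supremum outside a given neighborhood of $\theta_\pm$ is at most a fixed fraction, less than one, of its infimum on a smaller neighborhood. The smaller neighborhood has positive mass.

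The ratio $k_+/k_-$ increases to infinity in $s$ and decreases in $t$. Hence $s_t=\min\{s:k_+(t,s)\ge k_-(t,s)\}$ is nondecreasing, and $(t,s_t)_{t\ge1}$ is a possible sample path. The root $y^*$ of $g_y(\theta_-)=g_y(\theta_+)$ lies in $(\mu(\theta_-),\mu(\theta_+))$, and the first limit in (2.9) gives $s_t/t\to y^*$. Apply the second limit with $\psi=1/\theta$ on the upper side at $s_t$, and with $\psi=\theta$ on the lower side at $s_t-1$. This gives

$$1\le k_+(t,s_t)/k_-(t,s_t)\le\theta_+/\theta_-+o(1).$$

Taking $\psi=\ell_0$ and $\psi=\ell_1$, we conclude that $\min(W_0,W_1)\ge\kappa k$ along the whole path, for some $\kappa>0$ not depending on $c$.

From any state, we may take $j$ more observations and accept $H_0$ when their sum exceeds $jy_0$. Comparing likelihoods with $\theta_0$ shows that the error probability at $\theta$ is at most $(g(\theta)/g(\theta_0))^j$. By (2.2) and (2.3), $(\ell_0+\ell_1)g^2$ is bounded. So we can fix $j$ such that the expected terminal loss is below $\kappa/2$ for all $\theta\notin(\theta_-,\theta_+)$. If $c<\kappa/(2j)$, action 2 is then the only optimal action at every $(t,s_t)$. Thus $c_0(G)\ge\kappa/(2j)$. □

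## 3. Construction of Empirical Bayes Sequential Test

### 3.1. Empirical Bayes Framework

We use the framework of Liang (1998). The past data $X(n)=(X_1,\ldots,X_n)$ are the first observations of $n$ earlier problems. They are iid from $f_G$ and independent of the present problem. An empirical Bayes test $\delta_n$ assigns a sequential test to each value of $X(n)$. Its regret Bayes risk is $E\Delta(G,\delta_n)$, the expectation being over $X(n)$. It is *asymptotically optimal* at $G$ if this regret tends to zero.

### 3.2. Estimation of the Prior

Fix positive numbers $\eta_n$ with

$$\eta_n\to0,\qquad n\eta_n^2/\log n\to\infty. \tag{3.1}$$

Let $F_n$ be the empirical distribution function of $X(n)$, and let $\|\cdot\|$ be the supremum norm. In the light case put $D_n(\Pi)=\|F_\Pi-F_n\|$ for $\Pi\in\mathcal G$. In the heavy case put

$$h_n(z)=\frac1n\sum_{j=1}^n\min\Big\{\frac{a(X_j-z)}{a(X_j)},\frac1{\eta_n}\Big\},$$

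$$D_n(\Pi)=\|F_\Pi-F_n\|+\sum_{z\ge1}2^{-z}\min\{1,(h_\Pi(z)-h_n(z))^+\}.$$

The penalty is one-sided, so a large value of $h_n(z)$ never counts against the true prior. Choose $G_n\in\mathcal G$ with

$$D_n(G_n)\le\inf_{\Pi\in\mathcal G}D_n(\Pi)+1/n.$$

The sample space is countable, so any such choice is measurable.

### 3.3. The Proposed Test

The test $\delta_n^*$ is defined as follows.

(1) If some prior $\Pi$ on $(0,\theta_0]$ satisfies $\|F_\Pi-F_n\|\le\eta_n$, stop after one observation and accept $H_1$.

(2) Otherwise solve (2.5) for the prior $G_n$ and the finite horizon $N_n=\min(N,n)$, and take the smallest optimal action at each state.

For every value of $X(n)$,

$$\Delta(G,\delta_n^*)\le\int(\ell_0+\ell_1)\,dG+cn\le Cn. \tag{3.2}$$

## 4. Asymptotic Optimality

The rate of convergence is governed by three conditions.

**(C1)** $G((\theta_0,Q))>0$.

**(C2)** Either $N<\infty$, or $N=\infty$ and $c>c_0(G)$.

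Under (C1), let $m$ be the largest $x$ with $A_G(1,x)=\{1\}$, and put $m=-1$ if there is none. By Lemma 5.2, $m$ is finite.

**(C3)** In the heavy case, $E\exp\{\lambda a(X-m-1)/a(X)\}<\infty$ for some $\lambda>0$. In the light case nothing is required.

Condition (C1) is Liang's condition $M_2<\infty$, since $k(1,x+1)/k(1,x)$ increases to the right endpoint of the support. By Proposition 2.1, (C2) holds for every $c$ when $\theta_0\in\operatorname{supp}G$.

### 4.1. Analysis of Regret Bayes Risk

Assume (C1). For $0<\varepsilon\le1$, call $\Pi\in\mathcal G$ *$\varepsilon$-close* to $G$ if $\|F_\Pi-F_G\|\le\varepsilon$ and, in the heavy case, also $h_\Pi(m+1)\le h_G(m+1)+\varepsilon$. Let $E_n(\varepsilon)$ be the event that step (2) is used and $G_n$ is $\varepsilon$-close to $G$.

**Proposition 4.1.** Let $G\in\mathcal G$ satisfy (C1).

(a) Under (C2), there is an $\varepsilon>0$ such that $\Delta(G,\delta_n^*)=0$ on $E_n(\varepsilon)$ for all $n\ge1/\varepsilon$.

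(b) If $N=\infty$, there are constants $C$ and $q<1$ with the following property. For each $T$ there is an $\varepsilon>0$ such that $\Delta(G,\delta_n^*)\le Cq^T$ on $E_n(\varepsilon)$ for all $n\ge1/\varepsilon$.

**Proof:** Fix a finite $T\le N$. By Lemma 5.3, if $\varepsilon$ is small and $n\ge1/\varepsilon$, then on $E_n(\varepsilon)$ the test $\delta_n^*$ uses only $G$-optimal actions at stages $1,\ldots,T$.

(a) Take $T=N$ if $N<\infty$, and otherwise take $T$ from Proposition 2.1(a). Then $\delta_n^*$ stops by stage $T$, so it is Bayes for $G$.

(b) The test $\delta_n^*$ agrees with some Bayes test for $G$ through stage $T$. Hence, with $\tau$ its sample size,

$$\Delta(G,\delta_n^*)\le\int\big\{(\ell_0+\ell_1)(\theta)P_\theta(\tau>T)+cE_\theta(\tau-T)^+\big\}\,dG(\theta).$$

Choose $\theta_0<u<v<Q$ and $p>0$ with $G((u,v))>p$. Since $N=\infty$, (I1) holds. By Lemma 5.1, $G_n([u,v])\ge p$ on $E_n(\varepsilon)$ for all small $\varepsilon$. Lemma 5.4 now bounds the integral by $Cq^T$, with constants not depending on $T$. □

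### 4.2. Evaluation of Probabilities

We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990):

$$P\{\|F_n-F_G\|>x\}\le2e^{-2nx^2}. \tag{4.1}$$

We also use the inequality of Hoeffding (1963). It states that the mean of $n$ iid variables in $[0,L]$ deviates from its expectation by more than $x$, in a given direction, with probability at most $e^{-2nx^2/L^2}$.

**Proposition 4.2.** Let $G\in\mathcal G$ satisfy (C1), and let $0<\varepsilon\le1$. Then $P(E_n(\varepsilon)^c)=O(\exp(-\gamma n\eta_n^2))$ for some $\gamma>0$. Under (C3), this probability is $O(\exp(-\gamma n))$.

**Proof:** By Lemma 5.1, the distance $d_0$ from $F_G$ to the marginals of priors on $(0,\theta_0]$ is positive. Step (1) is used only if $\|F_n-F_G\|\ge d_0-\eta_n$. By (4.1), this has exponentially small probability.

Put $\alpha=2^{-m-3}\varepsilon$. We claim that $P\{D_n(G)>\alpha\}$ is exponentially small. In the light case this is (4.1). In the heavy case choose $J$ with $2^{-J}\le\alpha/3$. By (2.4), there is an $L$ with

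$$E\min\{a(X-z)/a(X),L\}\ge h_G(z)-\alpha/6,\qquad 1\le z\le J.$$

For large $n$ we have $1/\eta_n\ge L$. Outside an event of exponentially small probability, Hoeffding's inequality then gives $h_n(z)\ge h_G(z)-\alpha/3$ for $z\le J$, and (4.1) gives $\|F_n-F_G\|\le\alpha/3$. This proves the claim.

If $D_n(G)\le\alpha$ and $n\ge1/\alpha$, then $D_n(G_n)\le2\alpha$, and so $\|F_{G_n}-F_G\|\le3\alpha\le\varepsilon$. This finishes the light case, and also the heavy case with $m=-1$. In the remaining case, $D_n(G_n)\le2\alpha$ further gives

$$h_{G_n}(m+1)\le h_n(m+1)+\varepsilon/2.$$

It remains to bound $P\{h_n(m+1)>h_G(m+1)+\varepsilon/2\}$. The summands of $h_n(m+1)$ lie in $[0,1/\eta_n]$ and have mean at most $h_G(m+1)$. So this probability is at most $\exp(-n\eta_n^2\varepsilon^2/2)$. Under (C3), the untruncated summands have a finite moment generating function near zero, and Chernoff's bound makes the probability $O(\exp(-\gamma n))$. □

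### 4.3. Rate of Convergence

**Theorem 4.1.** Let $1\le N\le\infty$, $c>0$ and $G\in\mathcal G$.

(a) The test $\delta_n^*$ is asymptotically optimal at $G$.

(b) Under (C2), $E\Delta(G,\delta_n^*)=O(\exp(-\gamma n\eta_n^2))$ for some $\gamma>0$. Moreover, with probability one, $\delta_n^*$ is an exact Bayes test for $G$ for all large $n$.

(c) Under (C1), (C2) and (C3),

$$E\Delta(G,\delta_n^*)=O(\exp(-\gamma n))\quad\text{for some }\gamma>0.$$

**Proof:** If (C1) fails, step (1) gives a Bayes test. By (4.1), it is used with probability at least $1-2\exp(-2n\eta_n^2)$. If (C1) and (C2) hold, the probability that $\delta_n^*$ is not Bayes is bounded by Propositions 4.1(a) and 4.2. By (3.2), the regret is at most $Cn$ times this probability. By (3.1), the factor $Cn$ is absorbed by decreasing $\gamma$. Together with the Borel–Cantelli lemma, this proves (b) and (c).

For (a), only the case where $N=\infty$ and (C1) holds remains. There Propositions 4.1(b) and 4.2 and (3.2) give $\limsup_nE\Delta(G,\delta_n^*)\le Cq^T$ for every $T$. □

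Given any sequence $u_n=o(n)$, we may choose $\eta_n^4=\max(u_n,1)/n$. Part (b) then gives the rate $O(e^{-u_n})$ at all priors satisfying (C2). For a finite horizon, this means at every prior in $\mathcal G$.

### 4.4. Necessity of the Conditions

A test that ignores the past data can have zero regret at a single prior. A lower bound must therefore concern tests that also learn other priors.

**Theorem 4.2.** Let $\delta_n$ be any empirical Bayes test that is asymptotically optimal at every prior in $\mathcal G$ satisfying (C1). Let $G\in\mathcal G$, and suppose that one of the following holds:

(a) (C1) fails, and $G$ is not the point mass at $\theta_0$;

(b) $N=\infty$ and $c<c_0(G)$;

(c) (C1) holds, (C3) fails, and the sequence $a(z)$ is log-concave.

Then $\liminf_n n^{-1}\log E\Delta(G,\delta_n)\ge0$. Thus the regret at $G$ is not exponentially small along any subsequence.

**Proof:** Let $\Pi_\theta$ be the point mass at $\theta$, and write $K(\Pi,G)=\sum_xf_\Pi(x)\log(f_\Pi(x)/f_G(x))$. For $\Pi=(1-\varepsilon)G+\varepsilon\Pi_\theta\in\mathcal G$, convexity and Lemma 5.6(a) give

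$$K(\Pi,G)\le\varepsilon K(\Pi_\theta,G)<\infty. \tag{4.2}$$

By Lemma 5.5, it suffices to find such priors $\Pi$ that satisfy (C1), share no Bayes test with $G$, and make (4.2) arbitrarily small.

(a) Here $W_1=0<\min(W_0,W_2)$, so every Bayes test for $G$ stops at once and accepts $H_1$. Fix $\theta>\theta_0$. By Lemma 5.2, every Bayes test for $\Pi$ accepts $H_0$ when $Z_1$ is large. Let $\varepsilon\to0$.

(b) Take $\theta=\theta_0$. By Proposition 2.1, $G$ and hence $\Pi$ satisfy (C1). The same proposition shows that all Bayes tests for $\Pi$ are bounded and that none for $G$ is. Let $\varepsilon\to0$.

(c) We are in the heavy case, and $m\ge0$. Lemma 5.6(b) gives $\vartheta_j\to\infty$ with $K(\Pi_{\vartheta_j},G)=o(\vartheta_j^{m+1})$. Take

$$\theta=\vartheta_j,\qquad \varepsilon=\frac{2B}{a(m)\vartheta_j^{m+1}}.$$

Then (4.2) tends to zero. For large $j$,

$$W_{1,\Pi}(1,m)\ge\varepsilon(\vartheta_j-\theta_0)\vartheta_j^m>B/a(m)\ge W_{0,\Pi}(1,m).$$

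So action 1 is not optimal for $\Pi$ at $(1,m)$, where it is the only optimal action for $G$. □

The two theorems combine as follows.

**Corollary 4.1.** In the heavy case, suppose that $a(z)$ is log-concave. Let $G\in\mathcal G$ differ from $\Pi_{\theta_0}$, and let $c\ne c_0(G)$ if $N=\infty$. A test that is asymptotically optimal throughout $\mathcal G$ can have exponentially small regret at $G$ if and only if (C1), (C2) and (C3) hold. The single test $\delta_n^*$ achieves this at all such priors.

We do not determine the best constant $\gamma$. We also leave open whether an exponential rate is possible when $N=\infty$ and $c=c_0(G)$.

## 5. Lemmas

**Lemma 5.1.** Let $G\in\mathcal G$ satisfy (C1), and let $\Pi_j\in\mathcal G$ satisfy $\|F_{\Pi_j}-F_G\|\to0$. Then a subsequence of $\Pi_j$ converges weakly to a distribution $G'$ on $[0,Q)$. Under (I1), $G'=G$. In every case $G'$ satisfies (C1), $h_{G'}=h_G$, and $A_{G'}=A_G$ at all states.

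**Proof:** Each $f(x|\cdot)$ extends continuously to the compact interval $[0,Q]$. If $Q=\infty$, its value at $Q$ is zero, by (2.2) with $z=x+1$. A subsequence therefore has a weak limit $G'$ on $[0,Q]$, and $f_{G'}=f_G$.

If $Q<\infty$, the measures $\beta\,dG'$ and $\beta\,dG$ have equal moments on a compact interval, so they are equal. Thus $G'=G$ on $[0,Q)$, and no mass is left for $Q$. If $Q=\infty$, then $G'([0,\infty))=\sum_xf_{G'}(x)=1$, and (I1) gives $G'=G$.

Under (I2), the identity $f_{G'}=f_G$ shows that $G'$ and $G$ have the same $k(1,\cdot)$ and, by (2.4), the same $h$. Their supports then have the same right endpoint $\lim_z h(z)^{1/z}$. Finally,

$$\begin{aligned}
(W_1-W_0)(1,s)&=h(s+1)-\theta_0h(s),\\
(W_1-W_0)(2,s)&=k(1,s+1)-\theta_0k(1,s),\\
(W_2-W_0)(1,s)&=c\,k(1,s)+\sum_za(z)\min\{0,(W_1-W_0)(2,s+z)\},
\end{aligned}$$

where the last two lines apply when $N=2$. So the optimal actions agree. □

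**Lemma 5.2.** Let $\theta_0<u<v<Q$ and $p>0$. There is an integer $b$ such that $A_\Pi(t,s)=\{0\}$ whenever $\Pi([u,v])\ge p$ and $s\ge bt$, whatever the horizon.

**Proof:** With $\kappa=\min\{c,\min_{[u,v]}\ell_1\}>0$,

$$W_0(t,s)\le B\beta(0)^t\theta_0^s,\qquad \min\{W_1(t,s),W_2(t,s)\}\ge\kappa p\,\beta(v)^tu^s .$$

Choose $b$ with $(u/\theta_0)^b>\max\{1,B/(\kappa p)\}\,\beta(0)/\beta(v)$. □

**Lemma 5.3.** Let $G\in\mathcal G$ satisfy (C1), and let $T\le N$ be finite. There is an $\varepsilon\in(0,1/T)$ such that, if $\Pi$ is $\varepsilon$-close to $G$ and $n\ge1/\varepsilon$, then

$$A^{N_n}_\Pi(t,s)\subset A^N_G(t,s)\qquad\text{for all }t\le T\text{ and all }s.$$

**Proof:** Suppose not. Then there are $\varepsilon_j\to0$, $n_j\to\infty$, priors $\Pi_j$ that are $\varepsilon_j$-close to $G$, and states with $t\le T$ at which the inclusion fails. Pass to a subsequence with weak limit $G'$ as in Lemma 5.1. Since $G'$ has the same moments and optimal actions as $G$, we may replace $G$ by $G'$.

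By (C1) and weak convergence, Lemma 5.2 applies with the same $b$ to $G$ and to $\Pi_j$ for all large $j$. The failures therefore occur among the finitely many states with $t\le T$ and $s<bT$. Along a further subsequence, one action $i$ is optimal for every $\Pi_j$, but not for $G$, at one fixed state.

We now examine the limits of the three costs. By (2.2), the integrands of $k$ and $W_0$ are bounded and continuous. So is the integrand of $W_1$, except in the heavy case with $t=1$. With this exception, these quantities converge at every state to their values under $G$.

For a fixed finite horizon $M$, backward induction in (2.5) then gives convergence of $V^M(t,s)$ for $2\le t\le M$, and of $W_2^M(t,s)$ for $1\le t<M$. Limits pass through the sum in (2.5) because its terms are dominated by the summable sequence $B\beta(0)^{t+1}a(z)\theta_0^{s+z}$. This settles $W_2$ when $N<\infty$. When $N=\infty$, use (2.7) and the identity $\sum_za(z)k(t+1,s+z)=k(t,s)$. They give, for every prior and $t+1<M\le M'\le\infty$,

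$$|W_2^M(t,s)-W_2^{M'}(t,s)|\le\frac{B^2\beta(0)^{t-1}}{c\,a(s)(M-t-1)} .$$

Letting $j\to\infty$ and then $M\to\infty$ gives $W^{n_j}_{2,\Pi_j}(t,s)\to W^\infty_{2,G}(t,s)$.

It remains to consider $W_1(1,s)$ in the heavy case. Its integrand $(\theta-\theta_0)^+\theta^s$ is nonnegative and continuous, so

$$\liminf_jW_{1,\Pi_j}(1,s)\ge W_{1,G}(1,s).$$

Weak convergence and the bound $\limsup_jh_{\Pi_j}(m+1)\le h_G(m+1)$ make $\theta^{m+1}$ uniformly integrable. Hence $W_{1,\Pi_j}(1,s)\to W_{1,G}(1,s)$ for $s\le m$. For $s>m$, the set $A_G(1,s)$ contains an action other than 1, by the definition of $m$.

Thus at every state there is a $G$-optimal action $i^*$ whose cost converges to its cost under $G$. At the fixed state,

$$W_{i,G}\le\liminf_jW_{i,\Pi_j}\le\lim_jW_{i^*,\Pi_j}=V_G .$$

So $i$ is optimal for $G$, a contradiction. □

**Lemma 5.4.** Let $u,v,p$ be as in Lemma 5.2. There are constants $C$ and $q<1$ with the following property. For every $\Pi\in\mathcal G$ with $\Pi([u,v])\ge p$, every horizon, and every Bayes test for $\Pi$,

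$$P_\theta(\tau>t)\le Cq^t\qquad\text{for all }t\text{ and all }\theta\in(0,Q).$$

**Proof:** We first show that a long run of zeros ends the sampling. Suppose that action 2 is optimal at $(t,s)$. By (2.8), the posterior there gives mass at least $c/(2B)$ to $(0,\theta_1]$. Hence

$$k(t+j,s)\ge\frac c{2B}\,\beta(\theta_1)^jk(t,s).$$

The function $\ell_1\beta^2$ is bounded, by (2.2) and (2.3). So for $j\ge2$,

$$W_1(t+j,s)\le\frac c2\,k(t+j,s)+C\beta(\theta_2)^{j-2}k(t,s).$$

Since $\beta(\theta_2)<\beta(\theta_1)$, there is a $J$, not depending on $\Pi$, $t$ or $s$, with $W_1(t+J,s)<c\,k(t+J,s)$. By (2.8), action 2 is not optimal at $(t+J,s)$. Consequently

$$P_\theta(\tau>1+iJ)\le\{1-(a(0)\beta(\theta))^J\}^i,\qquad i\ge0.$$

This proves the assertion on any set where $\beta$ is bounded away from zero.

If $\beta(\theta)\to0$ as $\theta\to Q$, then $f(z|\theta)\to0$ for every $z$. Take $b$ from Lemma 5.2, and choose $\theta_3<Q$ such that $P_\theta(Z_1\ge2b)\ge3/4$ for $\theta\ge\theta_3$. If $\tau>t$, then $S_t<bt$, so fewer than half of $Z_1,\ldots,Z_t$ reach $2b$. For $\theta\ge\theta_3$, Hoeffding's inequality bounds the probability of this by $e^{-t/8}$. □

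**Lemma 5.5.** Suppose that $G,\Pi\in\mathcal G$ have no Bayes test in common, and that $\delta_n$ is asymptotically optimal at $\Pi$. Then

$$\liminf_nn^{-1}\log E\Delta(G,\delta_n)\ge-K(\Pi,G).$$

**Proof:** The minimum of $\Delta(G,\delta)+\Delta(\Pi,\delta)$ over all tests is attained by a Bayes test for $(G+\Pi)/2$. It is therefore a positive number $d$. Let $U_n$ be the event $\{\Delta(\Pi,\delta_n)\le d/2\}$. Then $P_\Pi(U_n)\to1$ by Markov's inequality, and $E\Delta(G,\delta_n)\ge(d/2)P_G(U_n)$. The log-sum inequality, applied to $U_n$ and its complement, gives

$$nK(\Pi,G)\ge-P_\Pi(U_n)\log P_G(U_n)-\log2 .$$

The assertion follows. □

**Lemma 5.6.** Let $G\in\mathcal G$, and put $\varphi(x)=k(1,x+1)/k(1,x)$.

(a) For all $\theta$ and $x$,

$$K(\Pi_\theta,G)\le-\log f_G(x)+(\mu(\theta)-x)\log(\theta/\varphi(x)).$$

(b) In the heavy case, let $a(z)$ be log-concave and let $r\ge1$ be an integer. Suppose that $E\exp\{\lambda a(X-r)/a(X)\}=\infty$ for all $\lambda>0$. Then $K(\Pi_{\vartheta_j},G)=o(\vartheta_j^r)$ for some sequence $\vartheta_j\to\infty$.

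**Proof:** (a) By the Cauchy–Schwarz inequality, $\varphi$ is nondecreasing. Hence $k(1,y)\ge k(1,x)\varphi(x)^{y-x}$ for all $y\ge0$, and so

$$\frac{f(y|\theta)}{f_G(y)}\le\frac1{f_G(x)}\Big(\frac\theta{\varphi(x)}\Big)^{y-x}.$$

Take logarithms and average over $y$ with respect to $f(\cdot|\theta)$.

(b) The ratio $\rho(x)=a(x-1)/a(x)$ is nondecreasing, and it tends to infinity because $Q=\infty$. Also $a(x-r)/a(x)\le\rho(x)^r$.

Log-concavity gives $\sum_{z=0}^xa(z)a(x-z)\ge(x+1)a(0)a(x)$. Multiplying by $\beta(\theta)\theta^x$ and summing gives $a(0)(1+\mu(\theta))\le1/\beta(\theta)$. Therefore $EX<\infty$, and Hölder's inequality gives

$$\sum_xf_G(x)^{2/3}\le(1+EX)^{2/3}\Big(\sum_x(x+1)^{-2}\Big)^{1/3}<\infty.$$

If $-\log f_G(x)\ge\kappa\rho(x)^r$ for some $\kappa>0$ and all large $x$, then $E\exp\{\kappa\rho(X)^r/3\}$ would be finite, contrary to the hypothesis. So there are $x_j\to\infty$ with $-\log f_G(x_j)=o(\rho(x_j)^r)$.

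Put $\vartheta_j=\max\{\varphi(x_j),\rho(x_j)/2\}$, and apply (a) with $x=x_j$. If $\vartheta_j=\varphi(x_j)$, the second term in (a) vanishes. Otherwise $f(y+1|\vartheta_j)\le f(y|\vartheta_j)/2$ for $y\ge x_j$, which gives $\mu(\vartheta_j)-x_j\le\sum_{i\ge1} i2^{-i}=2$. In both cases

$$K(\Pi_{\vartheta_j},G)\le-\log f_G(x_j)+2\log(\vartheta_j/\varphi(0))=o(\vartheta_j^r).\qquad\square$$

## 6. Examples

**Example 1.** *(The negative binomial distribution.)* Here $\beta(\theta)=(1-\theta)^r$ and $Q=1$, so both $w=1$ and $w=1/\beta$ are light. Let $G$ be a beta prior, with second parameter larger than $r$ if $w=1/\beta$. Then $G\in\mathcal G$, and (C1)–(C3) hold because $G$ has full support. The regret of $\delta_n^*$ is exponentially small for every cost and every horizon, including $N=\infty$.

**Example 2.** *(The Poisson distribution.)* Here $a(z)=1/z!$ and $\beta(\theta)=e^{-\theta}$. For $w=1$, the rate is exponential for every gamma prior, every cost and every horizon.

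Liang's weight $w=e^\theta$ is heavy, and $a(X-m-1)/a(X)=X(X-1)\cdots(X-m)$. Let $G\in\mathcal G$ satisfy (C1) and (C2). If $m\le0$, then (C3) holds, since $E2^X=\int e^\theta dG<\infty$. If $m\ge1$, then (C3) fails, since $f_G(x)\ge Cu^x/x!$ for some $u>0$. So an exponential rate is possible exactly when $m\le0$.

For instance, let $N=2$, $\theta_0=2$ and $c=1/5$, and let $G$ have density $2e^{-2\theta}$. At the state $(1,1)$,

$$W_1=\tfrac32e^{-4}<0.03,\qquad W_0=W_1+\tfrac12,\qquad W_2\ge ck=\tfrac2{45}>0.04 .$$

Hence $m\ge1$. Theorem 4.1 of Liang (1998) asserts that one test has an exponential rate at every prior in $\mathcal G$ satisfying (C1), including this one. By Theorem 4.2(c), no such test exists. The step that fails is inequality (5.2) of that paper, which needs a moment generating function that is finite on both sides of zero. Our Theorem 4.1(b) gives the valid replacement: every rate $e^{-u_n}$ with $u_n=o(n)$ is attainable.

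**Example 3.** *(Two-point priors.)* Without (C2), even the nearly exponential rate of Theorem 4.1(b) can be unattainable. Let $N=\infty$ and $\theta_-<\theta_0<\theta_+$. Put

$$\alpha=\log(\theta_+/\theta_-),\qquad \kappa=\log(\beta(\theta_-)/\beta(\theta_+)),$$

and suppose that $\alpha/\kappa$ is irrational. Let $G_\lambda$ be the prior on $\{\theta_-,\theta_+\}$ with log odds $\lambda$ for $\theta_+$. The posterior log odds at $(t,s)$ are $\lambda+s\alpha-t\kappa$.

The costs $W_i/k$ are functions $v_i(p)$ of the posterior probability $p$ of $\theta_+$. The functions $v_0$ and $v_1$ are linear, and $v_2$ is concave with $v_2(1)=c$. Action 1 is optimal exactly on an interval $[0,p_1]$, and action 0 exactly on an interval $[p_2,1]$ (Arrow, Blackwell and Girshick, 1949). Let $\lambda_1,\lambda_2$ be the log odds of $p_1,p_2$. Since $v_2\to0$ pointwise as $c\to0$, we may fix $c$ so small that $\lambda_2-\lambda_1>\alpha$.

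We claim that, for any empirical Bayes test and any positive $\varepsilon_n\to0$, the regret at $G_\lambda$ fails to be $O(\varepsilon_nn^{-1/2})$ for a dense set of $\lambda<\lambda_2$.

The points $\lambda^*=\lambda_2-s\alpha+t\kappa<\lambda_2$, with integers $t\ge1$ and $s\ge0$, are dense in $(-\infty,\lambda_2)$. Fix one. Let $s_j$ be the largest integer with $\lambda^*+s_j\alpha-j\kappa\le\lambda_2$. Then $0\le s_1\le\cdots\le s_t=s$. Along this path the log odds lie in $(\lambda_1,\lambda_2)$ before stage $t$, and equal $\lambda_2$ at stage $t$.

The concave function $v_2-v_0$ vanishes at $p_2$ and equals $c$ at 1. So it has the sign of $p-p_2$ and modulus at least $c|p-p_2|$. Also $v_1(p_2)>v_2(p_2)$. Let $\pi(\delta)$ be the probability that a test $\delta$ continues at all $t$ stages of the path. By (2.6), there is a $d>0$ such that, for all small $u>0$ and all $\delta$,

$$\Delta(G_{\lambda^*+u},\delta)\ge du\,\pi(\delta),\qquad \Delta(G_{\lambda^*-u},\delta)\ge du\,(1-\pi(\delta)).$$

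Take $u=n^{-1/2}$. The ratio of the two marginals lies between $e^{-2u}$ and $e^{2u}$. Hence the Kullback–Leibler divergence between the two laws of $X(n)$ is at most $n(e^{2u}-1)^2$, which is bounded. Their total variation distance thus stays away from one, and the two regrets add up to at least a constant times $n^{-1/2}$ for large $n$.

It follows that none of the sets

$$\{\lambda<\lambda_2:\ E\Delta(G_\lambda,\delta_n)\le j\varepsilon_nn^{-1/2}\text{ for all }n\ge j\},\qquad j=1,2,\ldots,$$

contains an interval. Each is relatively closed, because the regret is lower semicontinuous in $\lambda$ by Fatou's lemma. Baire's theorem proves the claim.
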